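# A Square-Root Law for the Bit Complexity of Twice-Universal Linear Prediction

Claude

*Autonomous unpublished manuscript*

A twice-universal linear predictor competes, on every bounded sequence, with all linear predictors of order at most $M$. The one given by Feder and Singer takes $O(M)$ arithmetic operations per sample. We determine how far this cost can be lowered when it is counted in bits and the competing predictors act on exact samples in $[-1,1]$. To come within $\epsilon$ per sample of the best predictor of order $M$, it is necessary and sufficient to read $(1+o(1))\sqrt{M\ln(1/\epsilon)}/\ln 2$ bits per sample, provided that $\epsilon\to0$, $\ln(1/\epsilon)=o(M)$, and the sequence is long enough. The lower bound allows unlimited computation and arbitrary adaptive yes-or-no questions about single samples. With a matching algorithm, we show that for a known data length $n$ of at least a constant times $M^3$, the amortized cost of twice-universal prediction is $\sqrt M$ bit operations per sample, up to powers of $\ln n$. If the normalized autocorrelation matrix is known to have no eigenvalue below $\lambda$, then $\sqrt M$ is replaced by $\min\{\sqrt M,\,1+\ln(1/\lambda)\}$.

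## 1 Introduction

Feder and Singer [1] make two claims for their double mixture over parameters and model orders. Its total squared error exceeds that of the best linear predictor of order $p\le M$ by $O(p\ln(n/\lambda)+\ln M)$, where $\lambda$ is a lower bound on the eigenvalues of the normalized autocorrelation matrix. Its cost, with a lattice filter, is $O(M)$ operations per sample.

The first claim has been studied closely. The optimal coefficient of $\ln n$ is treated in [2], [3], [4], and regression bounds that are uniform over all parameter vectors are studied in [5], [6]. Work on the second has mostly concerned algorithms, such as those of Slock and Maouche [7], who reduce the arithmetic of recursive least squares (RLS) by processing blocks with the FFT. Lower bounds on memory are known for regression with general feature vectors [8], [9]. We know of no earlier lower bound for a scalar sequence that makes the work per sample grow as a power of the model order.

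We prove such a bound, with exponent $1/2$, and show that the exponent is correct. The bound counts only the bits that a predictor must extract from its input, so it needs no computational hardness assumption. In the other direction, the error bound of [1] can be met, up to a constant factor, with $\sqrt M\,(\ln n)^{O(1)}$ amortized bit operations per sample. The results also give the eigenvalue hypothesis of [1] an operational meaning. It is not needed for universality, but it determines what universality costs.

## 2 Statement of the Problem and Main Result

Let $x[1],\dots,x[n]$ be an arbitrary real sequence, scaled so that $|x[t]|\le1$, with $x[t]=0$ for $t\le0$. For order $p$, write $\underline x[t]=[x[t-1],\dots,x[t-p]]^T$ and

$$R_p^t=\sum_{s\le t}\underline x[s]\underline x[s]^T,\qquad E_p=\min_{\underline a\in\mathbb R^p}\sum_{t=1}^n\big(x[t]-\underline a^T\underline x[t]\big)^2 .$$

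The loss of a sequential predictor is $l(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2$.

For $0\le\lambda\le1$, let $\mathcal X(\lambda)$ be the set of sequences with $R_M^n\succeq\lambda nI$. This is the eigenvalue hypothesis of [1], imposed at the final time only. The set $\mathcal X(0)$ contains all sequences.

A predictor learns about the data through *probes*. Before issuing $\hat x[t]$, it may repeatedly choose an index $s<t$ and a Borel set, and ask whether $x[s]$ lies in that set. Its choices may depend measurably on all earlier answers, on private randomness, and on $n$, $M$ and $\lambda$. Reading one binary digit of a sample is a probe, as is any comparison with an adaptive threshold. A lower bound on probes is therefore a lower bound on bit operations. Our algorithms read only the leading digits of each sample, and we count their bit operations on a random-access machine. All implied constants are absolute.

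**Theorem 1** *Let $1\le M\le n$, $n\ge3$, and put*

$$\Lambda_p=\min\big\{\sqrt{p\ln n},\ \ln(1/\lambda)\big\}.$$

*(a) There is a constant $C$ such that the following holds for $n\ge CM^3$. Suppose that on every sequence in $\mathcal X(\lambda)$ a predictor makes at most $bn$ probes and has expected loss at most $E_M+n^{2/3}$. Then*

$$b\ \ge\ \tfrac12\Lambda_M-C\ln n .$$

*(b) There is a deterministic sequential predictor that uses $n(1+\Lambda_M)(\ln n)^{O(1)}$ bit operations in total and satisfies*

$$\frac1n\,l(x,\hat x)\le\frac1nE_p+O\!\left(\frac{p\,(\ln n+\Lambda_p)}{n}\right)$$

*for every sequence in $\mathcal X(\lambda)$ and every $p\le M$.*

Part (b) is at least as strong as the bound stated in [1], up to a constant factor, and it remains finite at $\lambda=0$. For $n\ge M^3$ its total excess error is $O(\sqrt{n\ln n})$, which for large $n$ is well below what part (a) tolerates. The two parts therefore determine the cost up to powers of $\ln n$. In particular, if $\lambda=0$ and $CM^3\le n\le M^{O(1)}$, the cost is $M^{1/2+o(1)}$ bit operations per sample.

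The proof has three stages. Section 3 finds the number of probes needed at a fixed order, with its leading constant. Section 4 brings in the eigenvalue hypothesis and the mixture over orders. Section 5 shows that the arithmetic need not cost much more than reading the input.

## 3 Fixed-Order Prediction from Finitely Many Bits

A stable prediction filter of order $p$ can have coefficients as large as $\binom{p}{\lfloor p/2\rfloor}$, which suggests that about $p$ bits of each sample may matter. Cybenko [10] bounded the conditioning of the Toeplitz normal equations by products over the reflection coefficients, and we use the same kind of product. A conditioning estimate, however, does not rule out a nonlinear predictor that chooses more cleverly what to read. The next theorem covers all such predictors.

**Theorem 2** *Let $1\le p<n$, $0<\epsilon\le1/e$, and $L=\ln(1/\epsilon)$.*

*(a) Suppose that on every sequence a predictor has expected loss at most $E_p+\epsilon n$ and makes at most $bn$ probes in expectation. Then*

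$$b\ln2\ \ge\ \Big(1-\frac pn\Big)\sqrt{pL}-2\sqrt p-\frac12\ln\frac{32p}{\epsilon}. \tag{1}$$

*(b) There is a constant $C$ such that, for $n\ge C(p/\epsilon)^2$, a deterministic predictor has loss at most $E_p+\epsilon n$ on every sequence while reading only the $b$ leading bits of each sample, where*

$$b\ln2\ \le\ \sqrt{pL}+O(\sqrt p+L).$$

The two bounds agree to first order when $L\to\infty$, $L=o(p)$, and $n$ is as in (b). Already for $\epsilon=0.01$ and $n\ge20p$, the lower bound grows as $\sqrt p$. For $p=1024$ and $\epsilon=10^{-6}$, it exceeds 61 bits per sample for every $n\ge10^6$.

The idea of part (a) is to convert prediction into probability assignment, as in [1], and then to bound how well the data can be coded. We choose a source with a narrow, deep spectral notch. Its predictability comes from near-linear relations among the samples, and deleting about one sample in $\sqrt p$ destroys many of them. The remaining samples therefore have a much smaller joint density than the prediction error suggests. A good predictor would nevertheless code them well, once it is given the answers to its probes of the deleted samples. There must therefore be many such answers. Filters with constant reflection coefficients are the classical Geronimus polynomials [11], and replacing answers by coin tosses is a standard device in communication complexity.

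Write $\int f$ for the mean of $f$ on the unit circle. We use three known facts.

1. *Levinson's recursion* [11]. For $k_1,\dots,k_p\in(-1,1)$, let $F_0=1$ and $F_j(z)=F_{j-1}(z)+k_jz^jF_{j-1}(1/z)$. The polynomials $F=F_p$ so obtained are exactly the real polynomials of degree at most $p$ with $F(0)=1$ and no zero in $|z|\le1$. They satisfy
$$\int|F|^{-2}=\prod_j(1-k_j^2)^{-1},\qquad \max_{|z|=1}|F|\le\prod_j(1+|k_j|). \tag{2}$$
2. *Szegő's inequality* [11]. The $d\times d$ Toeplitz matrix with symbol $f\ge0$ has determinant at least $\exp(d\int\ln f)$.
3. *Šidák's inequality* [12]. A centered Gaussian vector satisfies $\Pr\{|x[t]|\le1\text{ for all }t\}\ge\prod_t\Pr\{|x[t]|\le1\}$.

**Proof of Theorem 2(a):** Choose $k\in(0,1)$ with $(1-k^2)^p=\epsilon$, and let $F$ have all its reflection coefficients equal to $k$. Then $F(1)=(1+k)^p$. Writing $k=\tanh v$, we have $L/p=2\ln\cosh v\le v^2$ and $1+k=e^v/\cosh v$. Also $k^2\le L/p$. Hence

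$$\ln F(1)\ge\sqrt{pL}-L/2,\qquad \max_{|z|=1}|F|\le e^{\sqrt{pL}}. \tag{3}$$

Let $T$ be the $n\times n$ lower triangular Toeplitz matrix of $F$. Then $\det T=1$, and $Tx$ is the error sequence of a linear predictor of order $p$. Let $P_0$ be the Gaussian law with density $(2\pi\epsilon)^{-n/2}\exp(-\|Tx\|^2/2\epsilon)$. Under $P_0$, each sample has variance at most $\epsilon\int|F|^{-2}=1$. Šidák's inequality gives

$$P_0([-1,1]^n)\ge0.6826^n\ge e^{-0.382n}.$$

Our source $P$ is $P_0$ conditioned on this cube.

A change of scale shows that $u^{n/2}\int_{[-1,1]^n}e^{-u\|Tx\|^2}dx$ increases with $u$. Its logarithmic derivative at $u=1/(2\epsilon)$ is thus nonnegative, which says that

$$\mathbb E_P\|Tx\|^2\le\epsilon n. \tag{4}$$

Since $E_p\le\|Tx\|^2$, the predictor satisfies

$$\mathbb E_P\,l(x,\hat x)\le2\epsilon n,\qquad \mathbb E_P(\text{number of probes})\le bn. \tag{5}$$

We derive (1) from (5) alone.

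Set $m=\lceil\sqrt{p/2}\,\rceil$. Let $D$ consist of the indices in $\{1,\dots,n-p\}$ that lie in one residue class modulo $m$, and let $S=\{1,\dots,n\}\setminus D$. Let $\Gamma$ be the Gram matrix of the columns of $T$ indexed by $D$. Integrating the Gaussian density over $x_D$ shows that the density $f$ of $x_S$ under $P$ obeys

$$f\le e^{0.382n}(2\pi\epsilon)^{-|S|/2}(\det\Gamma)^{-1/2}. \tag{6}$$

To bound the determinant, write $F(z)=\sum_{i=0}^{m-1}z^iB_i(z^m)$. Some component $B=B_i$ has $B(1)\ge F(1)/m$, and its degree is at most $p/m$. Every root $\zeta$ satisfies $|1-\zeta|\le2\max(1,|\zeta|)$, so Jensen's formula gives

$$\int\ln|B|\ \ge\ V:=\ln F(1)-\ln m-\frac pm\ln2 .$$

Each column indexed by $D$ contains the whole filter $F$. On the rows in a suitable residue class, these columns are consecutive shifts of $B$. Thus $\Gamma$ dominates, in the positive semidefinite order, the Toeplitz matrix with symbol $|B|^2$. By Szegő's inequality,

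$$\tfrac12\ln\det\Gamma\ge|D|\,V. \tag{7}$$

Now fix the predictor's random seed and run it in the following simulation. Each probe of a sample in $D$ is answered by a fair coin. Each sample $x[t]$ with $t\in S$ is drawn from the normal law with mean $\hat x[t]$ and variance $\epsilon$. The runs that finish define a density $\tilde f$ for $x_S$ of total mass at most one.

Suppose that on an actual sequence $x$ the predictor makes $Q_D(x)$ probes of samples in $D$. Keeping only the term in which the coins give the true answers, we get

$$\tilde f(x_S)\ge2^{-Q_D(x)}(2\pi\epsilon)^{-|S|/2}\exp\big(-l(x,\hat x)/2\epsilon\big). \tag{8}$$

By Jensen's inequality, $\mathbb E_P\ln(\tilde f/f)\le0$. Insert (6), (7) and (8), average over the seed, and use (5). The result is

$$\mathbb E\,Q_D\,\ln2\ \ge\ |D|V-1.382n\ \ge\ |D|V-2n\ln2 .$$

The $m$ choices of $D$ are disjoint and have total size $n-p$. Summing over them and using (3),

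$$b\ln2\ge\Big(1-\frac pn\Big)\sqrt{pL}-\frac L2-\ln m-\Big(\frac pm+2m\Big)\ln2 .$$

Finally, $m\le\sqrt{2p}$ and $(p/m+2m)\ln2\le(2\sqrt{2p}+2)\ln2\le2\sqrt p+\ln4$. This proves (1). ■

For the upper bound we must replace the best batch predictor, whose coefficients can be arbitrarily large, by one that tolerates rounding. The following lemma, proved in the appendix, does this at the price of a higher order.

**Lemma 1** *Let $p,q\ge1$ be integers, $N=p+q$, and $h>0$. For every sequence bounded by one, there is an $\underline a\in\mathbb R^N$ with*

$$\|\underline a\|\le2e^{\sqrt{ph}+h/2},\qquad \sum_{t\le n-N}\big(x[t]-\underline a^T\underline x[t]\big)^2\le E_p+4ne^{-hq/N}.$$

Divide $[-1,1]$ into $2^b$ equal cells. Let $y[t]$ be the midpoint of the cell containing $x[t]$, with $y[t]=0$ for $t\le0$. For an order $N$ and a constant $K\ge1$, define

$$\hat y[t]=\underline y[t]^T\Big(K^{-2}I+\sum_{s\le t}\underline y[s]\underline y[s]^T\Big)^{-1}\sum_{s<t}y[s]\underline y[s]. \tag{9}$$

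This is the predictor of Vovk [3] and Azoury and Warmuth [4]. On every prefix of the data, its loss exceeds that of any fixed $\underline a$ by at most $K^{-2}\|\underline a\|^2+N\ln(1+nK^2)$; see [13, Theorem 11.8].

**Lemma 2** *Let $\hat x[t]$ be $\hat y[t]$ clipped to $[-1,1]$, and suppose that $\rho:=2^{1-b}K\sqrt N\le1$. For every $\underline a\in\mathbb R^N$ with $\|\underline a\|\le K$,*

$$l(x,\hat x)\le\sum_{t\le n-N}\big(x[t]-\underline a^T\underline x[t]\big)^2+5\rho n+N\big(\ln(1+nK^2)+5\big).$$

**Proof:** We may assume that the sum is at most $n$, since otherwise $\underline a=0$ gives a stronger bound. Rounding changes each residual of $\underline a$ by at most $2^{-b}(1+K\sqrt N)\le\rho$. It therefore increases the sum by at most $3\rho n$. Apply the bound following (9) to the first $n-N$ samples of $y$, and note that clipping does not increase the loss. Scoring $\hat x$ against $x$ instead of $y$ adds at most $4\cdot2^{-b}n\le2\rho n$. The last $N$ samples add at most $4N$. ■

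**Proof of Theorem 2(b):** Take $q=\lceil L\rceil p$, $h=L+7$, and $K=2e^{\sqrt{ph}+h/2}$. Then $hq/N\ge L+3$, so the extra error in Lemma 1 is below $\epsilon n/4$. Let $b$ be the least integer with $5\rho\le\epsilon/4$. Then

$$b\ln2\le\ln(80K\sqrt N/\epsilon)=\sqrt{pL}+O(\sqrt p+L).$$

The last term in Lemma 2 is $O(pL(\ln n+L\sqrt p))$. This is at most $\epsilon n/2$ when $n\ge C(p/\epsilon)^2$ and $C$ is large enough. ■

## 4 Proof of the Main Result

For part (a) we add a small dither to the source of Section 3, so that it satisfies the eigenvalue hypothesis with high probability. For part (b) we weight a short list of predictors of the form (9).

**Proof of Theorem 1(a):** Put $\epsilon=4n^{-1/3}$ and $L=\ln(1/\epsilon)$. With $C$ large, $L\ge\frac14\ln n$. Let $p$ be the largest integer in $[1,M]$ for which

$$\eta:=\frac{\epsilon}{32}e^{-\sqrt{pL}}\quad\text{satisfies}\quad\frac{\eta^2}2\ge\lambda .$$

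If there is none, then $\ln(1/\lambda)=O(\ln n)$ and the claim is trivial. Otherwise, either $p=M$ or the condition fails at $p+1$. In both cases,

$$\sqrt{pL}\ge\tfrac12\Lambda_M-O(\ln n). \tag{10}$$

Draw $x$ from the source $P$ with parameters $p$ and $\epsilon$. Let $x'=(1-\eta)x+\eta\sigma$, where $\sigma$ is an independent sequence of fair signs. Let $X$, $X'$ and $\Sigma$ be the $n\times M$ matrices of delayed samples of $x$, $x'$ and $\sigma$. If $\Pi$ projects orthogonally onto the column space of $X$, then

$$X'^TX'\succeq X'^T(I-\Pi)X'=\eta^2\big(\Sigma^T\Sigma-\Sigma^T\Pi\Sigma\big).$$

The diagonal entries of $\Sigma^T\Sigma$ are at least $n-M\ge5n/6$. Its off-diagonal part has expected squared Frobenius norm at most $M^2n$. Also $\mathbb E\operatorname{tr}(\Sigma^T\Pi\Sigma)\le M^2$, because $\Pi$ has rank at most $M$ and is independent of $\sigma$. By Markov's inequality, that norm and that trace are both at most $n/6$, except with probability $42M^2/n$. Outside this exceptional event, $X'^TX'\succeq(\eta^2n/2)I$, and so $x'\in\mathcal X(\lambda)$.

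We predict $x$ by drawing $\sigma$ privately and running the given predictor on $x'$. Each probe of $x'[s]$ is a probe of $x[s]$. We clip the predictions to $[-1,1]$, and if the budget of $bn$ probes would be exceeded, we predict zero from then on.

By (3) and (4),

$$\mathbb E\|Tx'\|^2\le\epsilon n+\eta^2e^{2\sqrt{pL}}n\le\tfrac54\epsilon n .$$

The batch error of order $M$ on $x'$ is at most $\|Tx'\|^2$. Scoring against $x$ instead of $x'$ adds at most $8\eta n$, and the exceptional event costs at most $4n$ times its probability. Hence

$$\mathbb E\,l(x,\hat x)\le\tfrac54\epsilon n+n^{2/3}+8\eta n+168M^2\le2\epsilon n,$$

where the last step uses $n\ge CM^3$. Thus (5) holds, and (1) gives

$$b\ln2\ge\Big(1-\frac pn-\frac2{\sqrt L}\Big)\sqrt{pL}-O(\ln n).$$

For large $C$ the factor in parentheses exceeds $\ln2$, and (10) completes the proof. ■

The upper bound needs the following statement about cost, which is proved in Section 5.

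**Lemma 3** *Let $K\ge1$ be a power of two, $W=\ln(nK)$, and let the samples $y[t]\in[-1,1]$ have $O(W)$ binary digits. For any order $N\le4n$, the values (9) can be computed to within $1/n$, each before $y[t]$ is read, using $nW(\ln(nW))^{O(1)}$ bit operations in total.*

**Proof of Theorem 1(b):** Set $h=2\ln n$. For each power of two $r<2M$, run the clipped predictor (9) with order $N=2r$, with

$$K=\min\big\{2e^{\sqrt{rh}+h/2},\ \lambda^{-1/2}\big\}$$

rounded up to a power of two, and with the least $b$ for which $\rho\le1/n$. Then $b$ and $\ln K$ are $O(\ln n+\Lambda_r)$.

Given $p\le M$, take the $r$ with $p\le r<2p$. If the first term attains the minimum, Lemma 1, with both $p$ and $q$ replaced by $r$, supplies a vector of norm at most $K$ whose error on the first $n-N$ samples is at most $E_r+4\le E_p+4$. If the second term attains it, use the least squares vector of order $p$. It satisfies $\lambda n\|\underline a\|^2\le\underline a^TR_p^n\underline a\le n$, so its norm is at most $K$. In both cases, Lemma 2 bounds the loss by $E_p+O(p(\ln n+\Lambda_p))$.

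Combine these $O(\ln n)$ predictors as in [1], with weights proportional to $\exp(-l/8)$, where $l$ is the loss so far. For $j$ predictors with values in $[-1,1]$, this loses at most $8\ln j$ to the best of them [14]. Computing the component predictions and their weighted average to within $O(1/n)$ adds $O(1)$ to the loss. The averaging needs only $O(\ln n)$-bit numbers, so Lemma 3 gives the stated cost. ■

## 5 Algorithmic Issues

It remains to prove Lemma 3. The ingredients are known: the generalized Schur recursion [15], its divide-and-conquer form [16], and on-line convolution [17]. Displacement structure and the FFT were combined for RLS in [7]. What we must check is that the whole computation can be done causally with a word length nearly proportional to $\ln K$, since rounding errors could otherwise compound over the $n$ steps.

**Proof of Lemma 3:** *The recursion.* Renumber the samples from zero. For the analysis, pad them with zeros to a column $y$ of length $3n$. Let $Z$ be the down-shift matrix of the appropriate size, and let $J=\operatorname{diag}(1,1,-1,0)$. For an array $G$ with four columns, define

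$$H(G)=\sum_{i\ge0}Z^iGJG^T(Z^T)^i,\qquad \Psi(G)=(I-Z)^{-1}G .$$

We start from

$$G_0=[\,e,\ KZy,\ KZ^{N+1}y,\ (I-Z)y\,],$$

where $e$ is the first unit vector. Then $H(G_0)=I+K^2YY^T$, where $Y$ has rows $\underline y[t]^T$, and the last column of $\Psi(G_0)$ is $y$.

If $g$ is the top row of $G$, then the first column of $H(G)$ is $c=GJg^T$, with pivot $d=gJg^T$. Put $G'=G+(Z-I)cg/d$. Expanding gives $G'JG'^T=GJG^T-(cc^T-Zcc^TZ^T)/d$, and therefore

$$H(G')=H(G)-cc^T/d,\qquad \Psi(G')=\Psi(G)-cg/d .$$

The top row of $G'$ is zero. Let $\mathcal SG$ be $G'$ with that row removed. Thus $\mathcal S$ performs one step of Gaussian elimination on $[H,\Psi]$. Partitioning after $j$ rows,

$$H(\mathcal S^jG)=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad \mathcal S^jG=(I-Z)\big(\Psi_2-H_{21}H_{11}^{-1}\Psi_1\big). \tag{11}$$

Let $G_t=\mathcal S^tG_0$ have top row $g_t$ and pivot $d_t\ge1$. By the matrix inversion lemma,

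$$d_t=1+\underline y[t]^T\Big(K^{-2}I+\sum_{s<t}\underline y[s]\underline y[s]^T\Big)^{-1}\underline y[t],$$

and the last entry of $g_t$ is $y[t]-d_t\hat y[t]$. It suffices to compute the rows $g_t$.

Regard the rows of an array as the coefficients of a polynomial in $z$, truncated at the length of the array. Then $z\,\mathcal SG=G\,\Theta(g)$, where $\Theta(g)=I+(z-1)Jg^Tg/(gJg^T)$. Writing $[z^t]$ for the coefficient of $z^t$,

$$g_t=[z^t]\,G_0\,\Theta(g_0)\cdots\Theta(g_{t-1}). \tag{12}$$

The last row of every $\Theta(g)$ is $(0,0,0,1)$. We may therefore omit the fourth column of $G_0$ while evaluating (12), and add $y[t]-y[t-1]$ to the last entry afterwards. The other three entries of row $t$ of $G_0$ depend only on past samples. So $d_t$ and $\hat y[t]$ are available before $y[t]$ is read.

*The schedule.* Let $\Theta_{s,t}=\Theta(g_s)\cdots\Theta(g_{t-1})$ and $U_s=G_0\Theta_{0,s}$. Whenever a dyadic interval ends, form its product from the products of its two halves.

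For $s\ge1$, let $u$ be the largest power of two dividing $s$. We use $U_s=U_{s-u}\Theta_{s-u,s}$ to compute the coefficients of $U_s$ with indices in $[s-u,s+u)$. Those below $s$ are computed at time $s$, and index $t\ge s$ is computed at time $t$, treating smaller $s$ first. This requires the coefficients of $U_{s-u}$ in $[s-2u,s+u)$. They are available when needed, because $s-u$ is either zero or divisible by $2u$.

Each such task convolves a stream with a known filter of degree $u$. Apply tap zero directly, and apply taps $[2^i,2^{i+1})$ to each input block of length $2^i$ as soon as that block is complete. This introduces no delay. Use fixed-point numbers with $w$ fractional bits, compute each convolution exactly by fast integer multiplication, and round its outputs. The values of $u$ sum to $O(n\ln n)$. If all numbers have $O(w)$ bits, the total cost is $nw(\ln(nw))^{O(1)}$. We show that $w=O(W\ln n)$ is enough.

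*The precision.* Measure arrays in the Frobenius norm, and matrix polynomials by the sum of the operator norms of their coefficients. By (11), $\|G_s\|\le(nK)^{O(1)}$ and $H(G_s)\succeq I$. Since $H$ is quadratic in $G$, it remains at least $I/2$ within a distance $(nK)^{-O(1)}$ of $G_s$. Differentiating (11) then yields a number $\kappa=(nK)^{O(1)}$, with $\kappa\ge nK$, such that $\mathcal S^{t-s}$ is $\kappa$-Lipschitz on the ball of radius $1/\kappa$ about $G_s$, for all $s\le t\le n$.

Adding $vz^{t-s}$ to $G_s$ leaves $g_s,\dots,g_{t-1}$ unchanged and adds $v\,\Theta_{s,t}$ to $G_t$. No coefficient is truncated, because of the padding. The Lipschitz bound therefore bounds every coefficient of $\Theta_{s,t}$. After enlarging $\kappa$, we also have $\|\Theta_{s,t}\|\le\kappa$.

Let $\tilde g_t$ be the computed rows, and define the local errors $\xi_t$ by

$$\tilde g_t=[z^t]\,G_0\,\Theta(\tilde g_0)\cdots\Theta(\tilde g_{t-1})+\xi_t .$$

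Define $\tilde G_0=G_0$ and $\tilde G_{t+1}=\mathcal S(\tilde G_t+\zeta_t)$, where $\zeta_t$ changes the top row of $\tilde G_t$ to $\tilde g_t$. Then

$$z^t\tilde G_t=G_0\,\Theta(\tilde g_0)\cdots\Theta(\tilde g_{t-1})+r_t,\qquad r_0=0,\quad r_{t+1}=(r_t+z^t\zeta_t)\,\Theta(\tilde g_t),$$

and $r_t$ has degree at most $t$. Comparing coefficients of $z^t$ gives $[z^t]r_t+\zeta_t=\xi_t$. It follows that

$$\zeta_0=\xi_0,\qquad \zeta_{t+1}=\xi_{t+1}-\xi_t\,[z^1]\Theta(\tilde g_t). \tag{13}$$

We also have the telescoping identity

$$\tilde G_t-G_t=\sum_{s<t}\big(\mathcal S^{t-s}(\tilde G_s+\zeta_s)-\mathcal S^{t-s}\tilde G_s\big). \tag{14}$$

Let $\tau=\kappa^{-c_0}$ for a large constant $c_0$, and suppose that $\|\xi_s\|\le\tau$ for all $s\le t$. Induction on $s$, using (13) and (14), gives

$$\|\zeta_s\|\le3\kappa\tau,\qquad \|\tilde G_s-G_s\|+\|\zeta_s\|\le3n\kappa^2\tau,\qquad \|\Theta(\tilde g_s)-\Theta(g_s)\|\le\Delta=\kappa^{O(1)}\tau .$$

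The second bound keeps the arrays inside the balls where the Lipschitz estimate holds. The third follows from the second because the pivots are at least $1/2$, and it gives the bound $\|\Theta(\tilde g_s)\|\le2\kappa$ needed for the next use of (13). Expanding in the perturbations, any product of consecutive factors $\Theta(\tilde g_s)$ has norm at most $\kappa(1+\kappa\Delta)^n\le2\kappa$.

The schedule obtains $\tilde g_{t+1}$ from $G_0$ and the earlier rows through $O(\ln n)$ levels of rounded multiplication. The unrounded operands have norm $\kappa^{O(1)}$, as just shown. Hence $\|\xi_{t+1}\|\le2^{-w}\kappa^{O(\ln n)}$, which is at most $\tau$ for a suitable $w=O(W\ln n)$. This closes the induction on $t$. All numbers have $O(w)$ bits, and each prediction is in error by at most $\kappa^{O(1)}\tau\le1/n$. ■

## 6 Concluding Remarks

For data lengths between a constant times $M^3$ and any fixed power of $M$, the cost of twice-universal prediction can be lowered to $M^{1/2+o(1)}$ amortized bit operations per sample, and no further. Under an eigenvalue hypothesis the cost follows $\ln(1/\lambda)$, up to logarithmic factors, until it reaches this level. We have not optimized the powers of $\ln n$, and we do not claim that the error term in Theorem 1(b) is the smallest possible.

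Theorem 2 also applies to data compression. In a backward-adaptive predictive coder with a scalar quantizer and a prefix code, each transmitted bit depends on the current sample and the earlier bits, so it is a probe. If the closed-loop predictor is to come within $\epsilon$ of the best open-loop predictor of order $p$ on every sequence, the worst-case rate must satisfy (1).

The lower bounds rely on measuring the batch error on the exact samples, and on each probe looking at a single sample. They do not apply to data that are supplied to both predictor and competitor with only a few bits. Within this model, however, knowledge of the source does not help: the proof of (1) allows the predictor to know the filter $F$ in advance.

## A Proof of Lemma 1

Put $\gamma=\exp(-h-2\sqrt{ph})$. If $R_p^n\succeq\gamma nI$, the least squares vector satisfies $\gamma n\|\underline a\|^2\le\underline a^TR_p^n\underline a\le n$, and padding it with zeros proves the lemma. Otherwise there is a unit vector $\beta$ with $\beta^TR_p^n\beta\le\gamma n$. Let $B(z)$ be the polynomial with coefficients $\beta$.

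We first show that

$$\mu:=\int\ln\big(1+|B|^2/\gamma\big)\ge h .$$

By the Fejér–Riesz theorem, $1+|B|^2/\gamma=e^\mu|F|^2$ on the unit circle, for a real polynomial $F$ of degree at most $p$ with $F(0)=1$ and no zero in the closed disc. Since $|F|^{-2}\le e^\mu$, the first relation in (2) gives $\sum k_j^2\le\mu$. Since $\max|B|\ge1$, the second gives

$$\frac1\gamma\le e^{\mu}\exp\Big(2\sum_j|k_j|\Big)\le\exp\big(\mu+2\sqrt{p\mu}\big).$$

Hence $\mu\ge h$.

Let $\delta=\gamma n$ and $Q=R_N^n+\delta I$. Let $V$ be the $N\times q$ matrix whose columns are $\beta$ shifted down by $0,\dots,q-1$ places. A shift only delays the filter output, so each column $v$ satisfies $v^TQv\le2\gamma n$. Therefore

$$\operatorname{tr}\big(Q(I+VV^T/\gamma)\big)\le2Nn+2qn\le4Nn .$$

This product of two positive definite matrices has positive eigenvalues, so its determinant is at most $(4n)^N$. The matrix $I+V^TV/\gamma$ is Toeplitz with symbol $1+|B|^2/\gamma$. By Szegő's inequality its determinant, which equals that of $I+VV^T/\gamma$, is at least $e^{qh}$. Thus

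$$\det Q\le(4n)^Ne^{-qh}. \tag{15}$$

Now define the regularized batch errors

$$E_j^t(\delta)=\min_{\underline a\in\mathbb R^j}\Big\{\sum_{s\le t}\big(x[s]-\underline a^T\underline x[s]\big)^2+\delta\|\underline a\|^2\Big\}.$$

They are nondecreasing in $t$ and nonincreasing in $j$. Taking a Schur complement gives

$$\det(R_{j+1}^{t+1}+\delta I)=\big(\delta+E_j^t(\delta)\big)\det(R_j^t+\delta I).$$

Iterating this identity,

$$\det Q=\prod_{j=0}^{N-1}\big(\delta+E_j^{\,n-N+j}(\delta)\big)\ \ge\ \big(E_N^{\,n-N}(\delta)\big)^N .$$

With (15), we obtain $E_N^{\,n-N}(\delta)\le4ne^{-hq/N}$. The minimizing vector has the required error, and $\gamma n\|\underline a\|^2\le4n$ gives the required norm. ■
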